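# Matching Pursuit Shrinkage on White Noise: False Alarms Do Not Cascade

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a redundant dictionary, subtracting one atom can lift others above the threshold. One false alarm of the Matching Pursuit (MP) shrinkage might therefore start a cascade. When only a bound on the correlations of the noise with the atoms is known, we show that the error can blow up exactly when a certain slope of the shrinkage function exceeds 2. White Gaussian noise of level σ behaves differently. For every dictionary of m unit vectors and every threshold τ ≥ 3σ, MP with hard thresholding, run on pure noise, makes on average at most 25 times as many steps as with m orthonormal atoms. The usual union bound loses a factor of order (τ/σ)². For thresholds above σ√(2 ln m), we also prove that, with high probability and for all signals, the final error is within an explicit constant of the error of the best iterate of the same run. This constant is optimal as m → ∞. No incoherence or sparsity is assumed.**

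***Index Terms*—Dictionary, false alarm, lattice, Matching Pursuit, shrinkage, white noise.**

## I. INTRODUCTION

Thresholding in an orthonormal basis treats the coefficients of the noise one at a time. Its false alarms are therefore easy to count, and above the universal threshold $\sigma\sqrt{2\ln m}$ there is usually none [3].

Zeng and Malgouyres [1] carried thresholding over to general dictionaries by shrinking each coefficient selected by Matching Pursuit (MP) [2]. They proved convergence and bounded the $l^1$ and $l^0$ norms of the coefficients. Their bounds involve the energy of the whole datum, noise included, and their evidence on denoising is experimental.

In this algorithm, every step changes the correlations of the other atoms. An atom that starts below the threshold can be pushed above it, and can then push further atoms. We ask whether a dictionary can, through such cascades, let much more noise pass than an orthonormal family of the same size.

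The earlier work that we know does not settle this question.

- Šidák's inequality [4] shows that orthonormal atoms maximize the probability of a first false alarm. It says nothing about later steps.
- Recovery results for noisy greedy algorithms [5], [6] assume incoherence or related conditions. Risk bounds for boosting and greedy learning [7], [8] control the number of iterations.
- She [9] analyzes iterative thresholding with general threshold functions. The threshold is a sufficiently large multiple of the universal one, and the bounds on the iterates require conditions on the design.
- The best dictionary-free estimate that we know comes from the $\chi^2$ union bound of model selection [10]. It allows about $(\tau/\sigma)^2$ times the orthonormal number of false alarms (see Section II-C).

Our main result, Theorem 4, replaces the last factor by 25 for every finite dictionary and every $\tau\ge3\sigma$. Theorem 5 bounds what is lost by running the algorithm to the end instead of stopping it at the best time. For hard thresholding at a level $\tau>\beta=\sigma\sqrt{2\ln m}$, the loss is, with high probability, at most the factor $\max(1,\beta/(\tau-\beta))$. In contrast, if $\beta<\tau<2\beta$, a non-random noise whose correlations are at most $\beta$ can cause a loss of order $\sqrt m$.

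The paper is organized as follows. Sections II and III introduce the notation and two quantities, the slope of a shrinkage function and the excess of a noise. Section IV constructs cascades. Section V bounds the errors of the algorithm by the excess, and Section VI estimates the excess of white noise. Sections VII and VIII contain the two main theorems.

## II. PREPARATION

### A. The algorithm

Let $\mathcal D=(\psi_i)_{i\in I}$ consist of $m<\infty$ unit vectors of a real Hilbert space, with span $V$. We write $\|x\|_{\mathcal D}=\max_i|\langle x,\psi_i\rangle|$ and $\Psi\nu=\sum_i\nu_i\psi_i$. The datum is $v=u+b$, where $u$ is the signal and $b$ the noise.

As in [1], a *shrinkage function* is a nondecreasing map $\theta:\mathbb R\to\mathbb R$ with $|\theta(t)|\le|t|$. We say that $\theta$ *has threshold at least* $\tau$ if it vanishes on $(-\tau,\tau)$. Hard thresholding is $h_\tau(t)=t\,1_{|t|\ge\tau}$.

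A *run* is defined by $R^0v=v$, any sequence of indices $(\gamma_n)$, and
$$M_n=\langle R^nv,\psi_{\gamma_n}\rangle,\qquad s_n=\theta(M_n),\qquad R^{n+1}v=R^nv-s_n\psi_{\gamma_n}.$$
Its iterates are $u_n=\sum_{j<n}s_j\psi_{\gamma_j}$. The run is *greedy* if $|M_n|=\|R^nv\|_{\mathcal D}$ for all $n$. A greedy run with $h_\tau$ is the usual MP, stopped at its first coefficient below $\tau$ in modulus. Our upper bounds hold for all runs, hence for every weakness parameter $\alpha$ of [1].

Expanding the squares gives the energy identity of [1]:
$$\|R^kv\|^2-\|R^nv\|^2=\sum_{j=k}^{n-1}|s_j|\,(2|M_j|-|s_j|).\tag{1}$$
If $\theta$ has threshold at least $\tau>0$, it follows that $\sum_j|s_j|\le\|v\|^2/\tau$. In particular, $u_\infty=\lim u_n$ exists.

### B. White noise

Only the projection of $b$ on $V$ influences the iterates. We call $b$ a *white noise of level* $\sigma$ if this projection is $\sigma$ times a standard Gaussian vector of $V$.

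Let $\varphi$ be the standard normal density and $p(x)=2\int_x^\infty\varphi$. We use the standard bounds, for $0<x\le y$,
$$\frac{2x\varphi(x)}{1+x^2}\le p(x)\le\frac{2\varphi(x)}x,\qquad \frac xy\,e^{-(y^2-x^2)/2}\le\frac{p(y)}{p(x)}\le e^{-(y^2-x^2)/2}.\tag{2}$$

### C. Why counting subsets is not enough

Take $u=0$, $\theta=h_\tau$ and a white noise with $x=\tau/\sigma>1$. Let $N=\#\{n:s_n\ne0\}$ be the number of false alarms. For orthonormal atoms, a greedy run has $\mathbb EN=mp(x)$.

In general, if $N\ge k$ with $k\le m$, then by (1) the noise has energy at least $k\tau^2$ in the span of some $k$ atoms. Chernoff's bound gives
$$\mathbb P(N\ge k)\le\binom mk\big(x^2e^{1-x^2}\big)^{k/2}.$$
This becomes small when $k$ reaches the order $mxe^{-x^2/2}$, that is, the order $x^2\,mp(x)$.

## III. SLOPE AND EXCESS

### A. Definitions

*Definition 1:* For $\beta>0$, the *slope* $\Lambda_\beta(\theta)$ is the least $\Lambda\ge0$ such that $|\theta(t)|\le\Lambda(|t|-\beta)_+$ for all $t$. It is $+\infty$ if there is no such $\Lambda$.

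*Definition 2:* The *excess* of $b$ at level $\beta$ is
$$\mathcal E_\beta(b)=\sup_{\nu\in\mathbb Z^I}\Big\{2\beta\langle b,\Psi\nu\rangle-\beta^2\|\Psi\nu\|^2-\beta^2\sum_i|\nu_i|\Big\}.\tag{3}$$

The excess is finite and nonnegative. Its vanishing is an integer analogue of the null consistency condition of Zhang and Zhang [11].

### B. Examples

1) With a threshold $\tau\ge\beta$, soft thresholding has slope 1 and the non-negative garrote has slope at most 2.
2) Firm shrinkage with parameters $\beta\le\tau_1<\tau_2$ has slope $\tau_2/(\tau_2-\beta)$.
3) If $\theta$ has threshold at least $\tau>\beta$, then $\Lambda_\beta(\theta)\le\tau/(\tau-\beta)$. Equality holds for $h_\tau$.
4) If $\mathcal E_\beta(b)=0$, then $\|b\|_{\mathcal D}\le\beta$. The converse holds for orthonormal atoms, since $2|n|\le n^2+|n|$ on $\mathbb Z$.

## IV. CASCADES, FOR A BOUNDED NOISE

*Theorem 1:* Let $\theta$ be a shrinkage function and $\beta>0$.

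1) If $\Lambda_\beta(\theta)\le2$ and $\|b\|_{\mathcal D}\le\beta$, then $\|u-u_n\|$ is nonincreasing along every run.
2) If $\Lambda_\beta(\theta)>2$, there are $s,c>0$ with the following property. For every $m\ge2$, there are a dictionary of $m$ atoms, a signal of norm $s$ and a noise with $\|b\|_{\mathcal D}\le\beta$ whose greedy run satisfies
$$\|u-u_n\|^2\ge c(n+1),\qquad 0\le n<m.$$
If $\theta$ vanishes on $[-\beta,\beta]$, then $u_\infty=u_{m-1}$.

*Proof:* The first statement is the Fejér monotonicity of relaxation methods [12]:
$$\|u-u_{n+1}\|^2-\|u-u_n\|^2=s_n^2-2s_n\big(M_n-\langle b,\psi_{\gamma_n}\rangle\big)\le|s_n|\big(|s_n|-2(|M_n|-\beta)\big)\le0.$$

For the second, we may replace $\theta(t)$ by $-\theta(-t)$ and $(u,b)$ by $(-u,-b)$. So assume that $s=\theta(t)>2(t-\beta)_+$ for some $t>0$. Choose $\beta'\le\beta$ such that $\rho=(t-\beta')/s$ lies in $(0,1/2)$. Since $s\le t$, we have $s<2\beta'$.

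Let $(e_j)$ be orthonormal and choose $\omega$ with $\sin\omega\cos\omega=\rho$. The atoms are the translates
$$\psi_j=\cos\omega\,e_j-\sin\omega\,e_{j+1},\qquad0\le j<m.$$
Neighbouring atoms have scalar product $-\rho$, and the other pairs are orthogonal. The Gram matrix is at least $(1-2\rho)\mathrm{Id}$, so there is $b$ with $\langle b,\psi_j\rangle=\beta'$ for all $j$. Take $u=-s\psi_0$.

Suppose that $R^nv=b-s\sum_{j\le n}\psi_j$, as is the case for $n=0$. If $n+1<m$, its correlation with $\psi_{n+1}$ is $\beta'+\rho s=t$. All the other correlations lie in $[\beta'-s,\beta']\subset[-\beta',\beta']$. The greedy run therefore subtracts $s\psi_{n+1}$.

By induction, $u-u_n=-s\sum_{j\le n}\psi_j$ for $n<m$, which gives the claim with $c=s^2(1-2\rho)$. At time $m-1$, all the correlations lie in $[-\beta,\beta]$. ∎

*Remark 1:* For $h_\tau$ with $\beta<\tau<2\beta$, only one correlation of this datum reaches the threshold, yet $m-1$ atoms are selected. The number of steps is therefore not controlled by the number of large initial correlations.

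## V. BOUNDS IN TERMS OF THE EXCESS

The next proposition is a version of (1) for the clean signal. Its proof uses random rounding, in the manner of Maurey's empirical method [13].

*Proposition 1:* Let $\mu>\beta>0$ and $a=1-\beta/\mu$. For any run and $k\le n<\infty$, put $e=u-u_k$ and $z=u_n-u_k$. Then
$$a\|z\|^2+\sum_{j=k}^{n-1}d_j\le2\langle e,z\rangle+\frac\mu\beta\,\mathcal E_\beta(b),\tag{4}$$
where
$$d_j=\begin{cases}|s_j|\big(2(|M_j|-\beta)-a|s_j|\big),&\text{if }|s_j|\le\mu,\\ (\mu-\beta)|s_j|,&\text{if }|s_j|>\mu.\end{cases}$$

*Proof:* Since $R^kv=e+b$ and $R^nv=e+b-z$, identity (1) reads
$$2\langle e+b,z\rangle-\|z\|^2=\sum_j|s_j|(2|M_j|-|s_j|).\tag{5}$$

Keep the run fixed and put $q_j=|s_j|/\mu$. Round each $s_j/\mu$ independently to an adjacent integer $N_j$, with $\mathbb EN_j=s_j/\mu$. Then $\mathbb E|N_j|=q_j$. If $f_j$ is the fractional part of $q_j$, then
$$\operatorname{Var}N_j=f_j(1-f_j)\le q_j-\min(q_j,1)^2.$$
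Set $\nu_i=\sum_{j:\gamma_j=i}N_j$. As the atoms have norm one,
$$\mathbb E\Psi\nu=\frac z\mu,\qquad\mathbb E\|\Psi\nu\|^2=\frac{\|z\|^2}{\mu^2}+\sum_j\operatorname{Var}N_j,\qquad\mathbb E\sum_i|\nu_i|\le\sum_jq_j.$$
Insert $\nu$ in (3), take the expectation and multiply by $\mu/\beta$:
$$2\langle b,z\rangle\le\frac\mu\beta\mathcal E_\beta(b)+\frac\beta\mu\|z\|^2+\sum_j\Big(2\beta|s_j|-\frac\beta\mu\min(|s_j|,\mu)^2\Big).$$
Together with (5), this gives (4) with $d_j$ replaced by
$$2|s_j|(|M_j|-\beta)-s_j^2+\frac\beta\mu\min(|s_j|,\mu)^2.$$
This equals $d_j$ if $|s_j|\le\mu$. Otherwise, since $|M_j|\ge|s_j|$, it is at least
$$s_j^2-2\beta|s_j|+\beta\mu=d_j+(|s_j|-\beta)(|s_j|-\mu)\ge d_j.\qquad∎$$

*Theorem 2:* Let $\beta>0$. The following bounds hold for every signal, every noise, every run, every $k\in\mathbb N$ and $k\le n\le\infty$.

1) If $2<\Lambda<\infty$ and $\Lambda\ge\Lambda_\beta(\theta)$, then
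$$\|u-u_n\|\le(\Lambda-1)\|u-u_k\|+\Lambda\sqrt{\frac{\mathcal E_\beta(b)}{2\Lambda-4}}.\tag{6}$$
2) If $\theta$ has threshold at least $\tau>\beta$, then
$$\frac1\tau\sum_{j\ge k}|s_j|\le\frac{\|u-u_k\|^2}{(\tau-\beta)^2}+\frac{\mathcal E_\beta(b)}{\beta(\tau-\beta)}.\tag{7}$$

*Proof:* For (6), choose $\mu=\beta\Lambda/(\Lambda-2)$. Then $a=2/\Lambda$ and every $d_j$ is nonnegative. Completing the square in (4), we obtain
$$\Big\|z-\frac\Lambda2e\Big\|^2\le\frac{\Lambda^2}4\|e\|^2+\frac{\Lambda^2\,\mathcal E_\beta(b)}{2\Lambda-4}.$$
Now use $\|u-u_n\|=\|z-e\|\le\|z-\frac\Lambda2e\|+(\frac\Lambda2-1)\|e\|$. The case $n=\infty$ follows by taking the limit.

For (7), choose $\mu=\tau$, so that $a\tau=\tau-\beta$. If $s_j\ne0$ then $|M_j|\ge\tau$. Hence $d_j\ge(\tau-\beta)|s_j|$ for all $j$. Since $2\langle e,z\rangle-a\|z\|^2\le\|e\|^2/a$, inequality (7) follows from (4). ∎

## VI. BOUND ON THE EXCESS, FOR A WHITE NOISE

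All lattices below have full rank. We need the following lattice form of Šidák's inequality.

*Lemma 1:* Let $\mathcal L\subset\mathbb R^n$ be a lattice and $T$ a linear map from $\mathbb R^n$ to a Euclidean space. Let $g$ be a standard Gaussian vector of that space, and $\xi$ one of $\mathbb R^n$. Then
$$\mathbb P\big(2\langle g,T\ell\rangle\le\|T\ell\|^2+|\ell|^2,\ \forall\ell\in\mathcal L\big)\ge\mathbb P\big(\xi\cdot\ell\le|\ell|^2,\ \forall\ell\in\mathcal L\big).$$

*Proof:* See the Appendix.

The lemma will bound the probability that the excess is zero. When many false alarms are expected, this bound is exponentially small and does not describe a typical noise. To reach the mean, we add random coordinates to the lattice. They increase the penalty of each $\nu$ by at most a fixed amount, and they make the event in Lemma 1 typical.

For this we use a theorem of Erez, Litsyn and Zamir [14]. For a lattice $\Gamma\subset\mathbb R^d$, let $\lambda(\Gamma)$ be its minimal distance, $\varrho(\Gamma)$ its covering radius, and $r(\Gamma)$ the radius of a ball of volume $\det\Gamma$. There is a sequence of lattices $\Gamma_d\subset\mathbb R^d$, $d\to\infty$, with
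$$\varrho(\Gamma_d)/r(\Gamma_d)\to1,\qquad\liminf\lambda(\Gamma_d)/r(\Gamma_d)\ge1.\tag{8}$$

*Proposition 2:* Let $y_1,\dots,y_n$ be arbitrary vectors of a Euclidean space, $g$ a standard Gaussian vector of this space, and $c_1,\dots,c_n\ge2$. Put $Y\nu=\sum_i\nu_iy_i$ and
$$W=\sup_{\nu\in\mathbb Z^n}\Big\{2\langle g,Y\nu\rangle-\|Y\nu\|^2-\sum_ic_i^2\nu_i^2\Big\}.$$
Then
$$\mathbb P(W=0)\ge\prod_i(1-p(c_i)),\qquad\mathbb EW\le6\sum_ip(c_i).$$

*Proof:* Write $c\nu=(c_i\nu_i)_i$. Apply Lemma 1 to the lattice $\{c\nu:\nu\in\mathbb Z^n\}$, with $T(c\nu)=Y\nu$. The event on its right-hand side is $\{|\xi_i|\le c_i,\ \forall i\}$, which proves the first bound. We prove the second in three steps.

*Step 1: a scalar estimate.* Let $Z_c(x)=\sum_{j\in\mathbb Z}e^{2(cjx-c^2j^2)}$. Since $1+3+\dots+(2j-1)=j^2$, each term of this sum occurs in the expansion of
$$\prod_\pm\prod_{j\ge1}\big(1+e^{2c(\pm x-(2j-1)c)}\big).$$
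We bound the mean logarithm of each factor when $x$ is standard normal. For $j=1$, the inequality $\varphi(c+s)\le\varphi(c)e^{-cs}$ gives the bound
$$\varphi(c)\int_{\mathbb R}\ln(1+e^{2cs})\,e^{-cs}\,ds=\frac{\pi\varphi(c)}c.$$
For $j\ge2$, the inequality $\ln(1+y)\le y$ gives the bound $e^{-4(j-1)c^2}$. Hence, for $c\ge2$, by (2),
$$\mathbb E\ln Z_c\le\frac{2\pi\varphi(c)}c+\frac{2e^{-4c^2}}{1-e^{-4c^2}}\le\frac{6.4\,\varphi(c)}c\le4p(c).$$
Put $Z(\xi)=\prod_iZ_{c_i}(\xi_i)$ and $L=\mathbb E\ln Z(\xi)>0$. As $4/\ln2<6$, it suffices to prove that $\mathbb EW\le L/\ln2$.

*Step 2: a random extension of the lattice.* Fix a lattice $\Gamma\subset\mathbb R^d$. For $\omega_1,\dots,\omega_n\in\mathbb R^d$, consider the lattice
$$\mathcal L_\omega=\Big\{\Big(c\nu,\ x+\sum_i\nu_i\omega_i\Big):\ \nu\in\mathbb Z^n,\ x\in\Gamma\Big\}\subset\mathbb R^{n+d}$$
and the linear map $T(c\nu,y)=Y\nu$.

For each $\nu$, some $x\in\Gamma$ gives the second component a norm at most $\varrho(\Gamma)$. The event on the left of Lemma 1 therefore implies $W\le\varrho(\Gamma)^2$. If $(\xi,\xi')$ is standard Gaussian in $\mathbb R^{n+d}$, we obtain, for every $\omega$,
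$$\mathbb P\big(W>\varrho(\Gamma)^2\big)\le\mathbb P\big(\exists\ell\in\mathcal L_\omega:\ (\xi,\xi')\cdot\ell>|\ell|^2\big).\tag{9}$$

We now average over $\omega$, as in the Minkowski–Hlawka argument. Let the $\omega_i$ be independent and uniform in a fundamental domain of $\Gamma$. Fix $(\xi,\xi')$ with $|\xi'|\le\lambda(\Gamma)$. By the Cauchy–Schwarz inequality, no $\ell$ with $\nu=0$ satisfies the inequality on the right of (9).

For $\nu\ne0$, the vector $\sum_i\nu_i\omega_i$ is uniform modulo $\Gamma$. Bound the indicator of that inequality by $\exp\big(2((\xi,\xi')\cdot\ell-|\ell|^2)\big)$. The mean number of vectors $\ell$ satisfying it is then at most
$$\frac{Z(\xi)}{\det\Gamma}\int_{\mathbb R^d}e^{2(\xi'\cdot y-|y|^2)}dy=\frac{Z(\xi)\,(\pi/2)^{d/2}\,e^{|\xi'|^2/2}}{\det\Gamma}=:U.$$
Consequently,
$$\mathbb P\big(W>\varrho(\Gamma)^2\big)\le\mathbb P\big(|\xi'|>\lambda(\Gamma)\big)+\mathbb E\min(1,U).\tag{10}$$

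*Step 3: independent copies.* Fix $\epsilon>0$ and scale the lattices (8) so that $r(\Gamma_d)^2=(1+\epsilon)d$. By Stirling's formula,
$$\det\Gamma_d=\big(2\pi e(1+\epsilon)\big)^{d/2}e^{o(d)}.$$
Apply (10), with $\Gamma=\Gamma_d$, to $q=\lfloor d\ln2/L\rfloor$ copies of the system $(y_i,c_i)_i$, placed in mutually orthogonal spaces. Then $W$ and $\ln Z$ are each replaced by a sum of $q$ independent copies. The law of large numbers gives, in probability, $|\xi'|^2/d\to1$ and
$$\frac{\ln U}d\to\ln2+\frac12\ln\frac\pi2+\frac12-\frac12\ln\big(2\pi e(1+\epsilon)\big)=-\frac12\ln(1+\epsilon)<0.$$
Both terms on the right of (10) thus tend to zero. With probability tending to one, the average of $q$ independent copies of $W$ is at most $\varrho(\Gamma_d)^2/q$, which tends to $(1+\epsilon)L/\ln2$.

Since $0\le W\le\|g\|^2$, the law of large numbers yields $\mathbb EW\le(1+\epsilon)L/\ln2$. We conclude by letting $\epsilon\to0$. ∎

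*Theorem 3:* Let $\mathcal D$ have $m$ atoms, let $b$ be a white noise of level $\sigma$, and let $x=\beta/\sigma\ge2$. Then
$$\mathbb E\,\mathcal E_\beta(b)\le7\sigma^2\,mp(x),\tag{11}$$
$$\mathbb P(\mathcal E_\beta(b)=0)\ge(1-p(x))^m-e^{-x^2/2}.\tag{12}$$

*Proof:* By homogeneity, take $\sigma=1$. Apply Proposition 2 to
$$y_{ij}=2^j\beta\psi_i,\qquad c_{ij}=2^{j/2}\beta,\qquad i\in I,\ 0\le j<J.$$
If $|\nu_i|<2^J$ for all $i$, let $\epsilon_{ij}$ be the $j$-th binary digit of $|\nu_i|$, multiplied by the sign of $\nu_i$. Then
$$\sum_{i,j}\epsilon_{ij}y_{ij}=\beta\Psi\nu,\qquad\sum_{i,j}c_{ij}^2\epsilon_{ij}^2=\beta^2\sum_i|\nu_i|.$$
So the supremum (3), restricted to such $\nu$, is at most $W$. This restricted supremum increases to $\mathcal E_\beta(b)$ as $J\to\infty$. With $\delta=\sum_{j\ge1}p(2^{j/2}x)$, we obtain
$$\mathbb E\,\mathcal E_\beta(b)\le6m(p(x)+\delta),\qquad\mathbb P(\mathcal E_\beta(b)=0)\ge(1-p(x))^m(1-m\delta).$$
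By (2) and $2^j-1\ge2j-1$,
$$\frac\delta{p(x)}\le\frac{e^{-x^2/2}}{1-e^{-x^2}}\le1.02\,e^{-x^2/2}\le0.14.$$
This proves (11). It also proves (12), because $mp(x)(1-p(x))^m\le1/e$. ∎

## VII. BOUND ON FALSE ALARMS, FOR A THRESHOLDING FUNCTION

*Theorem 4:* Let $\mathcal D$ have $m$ atoms, let $b$ be a white noise of level $\sigma$, and let $\tau\ge3\sigma$. There is a random variable $A\ge0$, depending only on $b$, $\mathcal D$, $\sigma$ and $\tau$, with
$$\mathbb EA\le25\,m\,p(\tau/\sigma),$$
such that the following holds. For every shrinkage function with threshold at least $\tau$, every signal, every run, every $k\in\mathbb N$ and $k\le n\le\infty$,
$$\frac1\tau\sum_{j\ge k}|s_j|\le\frac{\tau^2}{\sigma^4}\|u-u_k\|^2+A,\qquad\|u-u_n\|\le\frac{\tau^2}{\sigma^2}\|u-u_k\|+\tau\sqrt A.\tag{13}$$
In particular, for $u=0$ and $\theta=h_\tau$, the number $N$ of nonzero steps and the output satisfy
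$$\mathbb EN\le25\,mp(\tau/\sigma),\qquad\mathbb E\|u_\infty\|^2\le25\,\tau^2mp(\tau/\sigma).\tag{14}$$

*Proof:* Take $\beta=\tau-\sigma^2/\tau$, so that $\beta\ge8\tau/9>2\sigma$, and put
$$A=\frac{\mathcal E_\beta(b)}{\beta(\tau-\beta)}.$$
We have $\beta(\tau-\beta)\ge8\sigma^2/9$ and $\tau^2-\beta^2\le2\sigma^2$. By (2), $p(\beta/\sigma)\le\frac98e\,p(\tau/\sigma)$. The bound on $\mathbb EA$ follows from (11), since $7e(9/8)^2<25$.

The first inequality in (13) is (7). For the second, apply (6) with $\Lambda=\tau/(\tau-\beta)=\tau^2/\sigma^2$, and note that
$$\frac{\Lambda^2\mathcal E_\beta(b)}{2\Lambda-4}=\frac{\beta}{2(2\beta-\tau)}\,\tau^2A\le\tau^2A.$$
Finally, take $u=0$ and $k=0$. Each nonzero step of $h_\tau$ has modulus at least $\tau$, so $N\le A$, and (14) follows. ∎

*Remark 2:* For orthonormal atoms, a greedy run has $\mathbb EN=mp(\tau/\sigma)$ and $\mathbb E\|u_\infty\|^2\ge\tau^2mp(\tau/\sigma)$. Thus (14) determines both worst cases, over all dictionaries of size $m$, within a factor 25. Repeated selections of an atom are counted in $N$.

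*Remark 3:* Some lower bound on $\tau/\sigma$ is needed. For two atoms at an angle $\epsilon$ in the plane, each MP step after the first has coefficient $\|R^nv\|\sin\epsilon$ in modulus and multiplies $\|R^nv\|$ by $\cos\epsilon$. With $\sin\epsilon=2\tau/\sigma\to0$, the mean number of steps is of order $\sigma^2/\tau^2$.

## VIII. BOUND ON THE FINAL ERROR, FOR A FINITE SLOPE

*Theorem 5:* Let $\mathcal D$ have $m$ atoms, let $b$ be a white noise of level $\sigma$, and let $\beta\ge2\sigma$. With probability at least
$$(1-p(\beta/\sigma))^m-e^{-\beta^2/(2\sigma^2)},\tag{15}$$
the following holds simultaneously for all signals, all shrinkage functions with $\Lambda_\beta(\theta)<\infty$ and all runs:
$$\|u-u_n\|\le\max\big(1,\Lambda_\beta(\theta)-1\big)\,\|u-u_k\|,\qquad k\le n\le\infty.\tag{16}$$
On the same event, if $\theta$ has threshold at least $\tau>\beta$, then
$$\sum_j|s_j|\le\frac{\tau\|u\|^2}{(\tau-\beta)^2}.\tag{17}$$

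*Proof:* Consider the event $\mathcal E_\beta(b)=0$ and use (12). In (6), let $\Lambda$ decrease to $\max(2,\Lambda_\beta(\theta))$. In (7), take $k=0$. ∎

*Remark 4:* For $\beta=\sigma\sqrt{2\ln m}$ and $m\ge8$, the probability (15) is at least $1-(\pi\ln m)^{-1/2}-1/m$. Its first term cannot be increased. Indeed, for orthonormal atoms, $u=0$ and soft thresholding at level $\beta$, a greedy run violates (16) whenever $\|b\|_{\mathcal D}>\beta$.

*Remark 5:* Inequality (17) has the form of the $l^1$ bound of [1], with the energy of the signal in place of that of the datum. It shows that $h_\tau$ makes at most $\|u\|^2/(\tau-\beta)^2$ nonzero steps on this event.

The constant in (16) is optimal for each $\theta$ as $m\to\infty$, with $\beta=\sigma\sqrt{2\ln m}$ fixed. For orthonormal atoms, the largest correlation $\langle b,\psi_i\rangle$ tends to $\beta$ in probability. Given $t>\beta$, the signal $u=(t-\langle b,\psi_i\rangle)\psi_i$ then gives
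$$\frac{\|u-u_1\|}{\|u-u_0\|}\to\Big|\frac{\theta(t)}{t-\beta}-1\Big|,$$
and negative $t$ is treated symmetrically.

That signal depends on the noise. We now show that, for hard and firm shrinkage, a fixed signal does as badly in a suitable dictionary.

*Proposition 3:* Suppose that $\theta(t)=t$ for large $|t|$ and that $2<\Lambda<\Lambda_\beta(\theta)<\infty$. For $m=3l$, let $\sigma=\beta/\sqrt{2\ln m}$. There are a dictionary of $m$ atoms and a non-random signal whose greedy run satisfies
$$\|u-u_4\|>(\Lambda-1)\|u-u_3\|$$
with probability tending to one as $l\to\infty$.

*Proof:* By symmetry, assume that $\theta(t)>\Lambda(t-\beta)$ for some $t>\beta$. Since $\theta$ is monotone, we may increase $t$ slightly to a continuity point of $\theta$.

Take orthonormal vectors $w$, $e_j$, $f_j$ ($1\le j\le l$), and let $\zeta$, $\xi_j$, $\eta_j$ be the corresponding coordinates of $b$. For a large parameter $K$, take $u=K^5w$ and the normalized atoms
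$$\phi_j\propto K^5w+K^2e_j-Kf_j,\qquad e_j,\qquad\chi_j\propto Kf_j-te_j.$$
Fix a noise for which $\xi_j$ has a unique maximum, at $j=i$, and all $|\xi_j|$, $|\eta_j|$ are less than $t$. Put $b^\circ=b-\zeta w-\xi_ie_i-\eta_if_i$ and let $K\to\infty$.

1) The correlation of $v$ with $\phi_j$ is of order $K^5$ and proportional to $K^{10}+K^5\zeta+K^2\xi_j-K\eta_j$. The other correlations are bounded. So $\phi_i$ is selected, and its unnormalized version receives the coefficient $1+\zeta K^{-5}+O(K^{-6})$. Thus $R^1v=b-\zeta w-K^2e_i+Kf_i+o(1)$.
2) The correlation with $e_i$ is now $-K^2+O(1)$, and the others are $O(K)$. Thus $R^2v=b^\circ+Kf_i+o(1)$.
3) The correlation with $\chi_i$ is $K+O(1)$, and the others are bounded. The run subtracts $(1+\eta_i/K+o(1/K))(Kf_i-te_i)$. Thus $R^3v=b^\circ+te_i+o(1)$.
4) The largest correlation is $t+o(1)$, attained at $e_i$. Thus $R^4v=b^\circ+(t-\theta(t))e_i+o(1)$.

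Since $u-u_n=R^nv-b$,
$$\lim_{K\to\infty}\frac{\|u-u_4\|^2}{\|u-u_3\|^2}=\frac{(\theta(t)-t+\xi_i)^2+\zeta^2+\eta_i^2}{(t-\xi_i)^2+\zeta^2+\eta_i^2}.$$
As $l\to\infty$, our conditions on the noise hold with probability tending to one. Moreover, $\xi_i\to\beta$ and $\zeta,\eta_i\to0$ in probability. The right-hand side therefore tends to $(\theta(t)/(t-\beta)-1)^2>(\Lambda-1)^2$. It remains to choose a non-random $K=K(l)$ large enough. ∎

## IX. CONCLUSION AND DISCUSSION

Under a bounded noise, the MP shrinkage can cascade exactly when its slope exceeds 2. Under a white noise and for $\tau\ge3\sigma$, no finite dictionary produces on average more than 25 times the orthonormal number of hard-threshold false alarms. Above the universal threshold, the final error is with high probability within an explicit constant of the best error along the run.

These results have limits. Theorem 5 compares the iterates of one run with each other, and does not say that any of them is a near-best approximation of $u$. The noise terms of Theorem 4 have the right order for hard thresholding, but may be too large for a given continuous shrinkage function. We do not know the best constant in (14), nor whether it tends to 1 as $\tau/\sigma\to\infty$.

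## APPENDIX

### Proof of Lemma 1

We interpolate covariances, as Šidák does [4]. Derivatives of the Gaussian measure of a Voronoi cell are also used by Regev and Stephens-Davidowitz [15].

Choose a basis of $\mathcal L$. Let $B$ be its Gram matrix and $G$ the Gram matrix of its image under $T$. For $0\le t\le1$, put
$$\Delta=G-B,\qquad G_t=B+t\Delta,\qquad A_t=\tfrac12(B+G_t),$$
$$P_t=\{x\in\mathbb R^n:\ \nu\cdot x\le\nu^{\top}A_t\nu,\ \forall\nu\in\mathbb Z^n\}.$$
Let $F(t)$ be the measure of $P_t$ under $N(0,G_t)$. The lemma states that $F(1)\ge F(0)$.

It suffices to prove that $F$ is nondecreasing on $[0,1)$. Indeed, let $X\sim N(0,G)$ and $X'\sim N(0,B)$ be independent. If $\sqrt t\,X+\sqrt{1-t}\,X'\in P_t$ along a sequence $t\to1$, then $X\in P_1$. Fatou's lemma then gives $F(1)\ge\limsup_{t\uparrow1}F(t)$.

*The derivative.* The constraints given by the coordinate vectors and their opposites confine $P_t$ to a fixed box, and $A_t\ge B/2$. Hence one finite set of primitive vectors $\nu$ defines all the $P_t$. Their hyperplanes are distinct. Let $S_\nu$ be the intersection of $P_t$ with the hyperplane of $\nu$.

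For $t<1$, let $\varphi_t$ be the density of $N(0,G_t)$. The partial derivative of the measure of the polytope with respect to the right-hand side of constraint $\nu$ is $|\nu|^{-1}\int_{S_\nu}\varphi_t$. It is continuous in all the parameters, because the hyperplanes are distinct. So $F$ is $C^1$ on $[0,1)$.

Write $\langle x,y\rangle_*=x^{\top}G_t^{-1}y$. We have
$$\partial_tA_t=\tfrac12\Delta,\qquad\partial_t\varphi_t=-\tfrac12\operatorname{div}(\varphi_t\,\Delta G_t^{-1}x).$$
The divergence theorem gives
$$F'(t)=\sum_\nu\frac1{2|\nu|}\int_{S_\nu}\langle\Delta\nu,\,G_t\nu-x\rangle_*\,\varphi_t(x)\,dx.\tag{18}$$

*The sign of each term.* Let $0<t<1$. Like every facet of a lattice Voronoi cell, $S_\nu$ is centrally symmetric, here about $A_t\nu$. Indeed, when $\nu\cdot x=\nu^{\top}A_t\nu$, the constraint $\nu-\nu'$ for $x$ is exactly the constraint $\nu'$ for $2A_t\nu-x$. Thus $S=S_\nu-A_t\nu$ is a symmetric convex subset of $\nu^\perp$.

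Put $w=(G_t-A_t)\nu=\frac t2\Delta\nu$. For $x=A_t\nu+y$ with $y\in S$, we have $G_t\nu-x=w-y$ and
$$\|x\|_*^2=\nu^{\top}G_t\nu-2\nu\cdot w+\|y-w\|_*^2.$$
The integral in (18) is therefore a positive multiple of $-H'(1)$, where
$$H(s)=\int_Se^{-\|y-sw\|_*^2/2}\,dy.$$
The function $H$ is even. It is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [16]. Hence $H'(1)\le0$, and $F'(t)\ge0$. ∎
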